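# Compactness and Approximability of the Set of Efficient Solutions for Convex Vector Optimization: A Sharp Dichotomy

Claude

*Autonomous unpublished manuscript*

Huang and Yang characterized nonemptiness and compactness of the weakly efficient set of a convex problem with lower semicontinuous objectives, and approximated solutions through unconstrained problems. We determine when the same can be done for the efficient (Pareto) set. With $n$ variables and $l$ lower semicontinuous convex objectives, nonemptiness and compactness of the efficient set is a Borel condition on the data if and only if $\min\{n,l\}\le 2$. For objectives continuous on a closed feasible set, it is Borel in all dimensions. The closure of the efficient set is a Borel function of the data if and only if $\min\{n,l\}\le2$, and here the failure occurs already for $C^\infty$ convex objectives on the unit cube of $R^3$. Consequently, no penalty or scalarization method depending on the data in a Borel way, and no algorithm based on finitely many exact evaluations, approximates the efficient sets of all these problems in the decision space, however many nested limits are allowed. For two objectives, and for convex polynomial data, we characterize nonemptiness and compactness by attainment and 0-coercivity.

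*Key Words:* vector optimization; efficient solution; convexity; coercivity; Borel set; solvability complexity index.

## 1. INTRODUCTION

Convergence theorems in vector optimization usually start from a nonempty compact solution set. For weakly efficient solutions of convex problems, this hypothesis is well understood. Deng [5] showed, for finite objectives, that it holds exactly when each objective has a nonempty compact set of minimizers. Huang and Yang [11] extended this to lower semicontinuous (l.s.c.) extended-valued objectives, which may be discontinuous on their domain, and expressed it through 0-coercivity. They then showed that a nonlinear penalty method has weakly efficient limit points and recovers every efficient *value*. Further extensions appear in [8, 12].

Weak efficiency, however, is a substitute for efficiency. This leaves two questions. Can nonemptiness and compactness of the *efficient* set be characterized? Can that set be recovered from sequences of auxiliary problems?

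Arrow, Barankin and Blackwell [1] proved that properly efficient values are dense among the efficient points of a compact convex set, and that the latter need not form a closed set. Durier [7] gave a convex problem with efficient solutions outside the closure of the properly efficient ones, so positive weighted sums can miss part of the solution set. Deng [6] studied nonemptiness and boundedness of the efficient set, and Lee, Sisarat and Jiao [14] characterized its nonemptiness for convex polynomial data.

We show that both questions have a sharp threshold at three variables and three objectives.

1. Nonemptiness and compactness of the efficient set is a Borel condition on l.s.c. convex problems exactly when $\min\{n,l\}\le2$ (Theorem 2.2). The obstruction is the discontinuity admitted in [11]. It has no effect on the weakly efficient criterion, and without it there is a criterion in every dimension (Theorem 2.1).

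2. The closure of the efficient set is a Borel function of the data exactly when $\min\{n,l\}\le2$ (Theorem 4.2). The counterexamples have one $C^\infty$ convex objective and two linear objectives on a cube. Thus the defect that Durier found in one method is shared by every method built from countably many Borel steps.

3. For continuous convex problems on a cube, the same threshold holds for iterated limits of algorithms that use finitely many exact evaluations, with no measurability or computability restriction on the algorithms (Theorem 5.1).

All counterexamples have compact feasible sets. Hence efficient solutions exist, and the coercivity hypothesis of [11] holds. Coding trees by nested intervals is a classical device [13]. The work here is to do it within convexity in three variables, and to prove that it cannot be done in two.

As in [11], the objective space is $R^l_\infty=R^l\cup\{+\infty\}$, where every component of the vector $+\infty$ is infinite. We write $y\leqq z$ and $y<z$ for the componentwise weak and strict inequalities, and $e=(1,\dots,1)$. Consider the problem (VP)

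$$\min f(x)\quad\text{s.t. } x\in R^n,$$

where $f:R^n\to R^l_\infty$ has l.s.c. components and nonempty domain $\operatorname{dom}f$. A closed constraint set is included by setting $f=+\infty$ outside it. We call the problem *convex* if each $f_i$ is convex, and *continuous* if $\operatorname{dom}f$ is closed and $f$ is continuous on it.

Section 2 treats compactness for (VP). Section 3 gives coercivity criteria for inequality constrained problems. Sections 4 and 5 treat approximation. We first collect the notions and facts that will be used.

DEFINITION 1.1. A point $z$ *dominates* $x$ if $f(z)\leqq f(x)$ and $f(z)\ne f(x)$. A point $x\in\operatorname{dom}f$ is *efficient* if no point dominates it, and *weakly efficient* if no $z$ satisfies $f(z)<f(x)$. These points form the sets $E=E(f)$ and $WE=WE(f)$. The set of minimizers of $f_i$ is $S_i$, and
$$F(x)=\{z:f(z)\leqq f(x)\}.$$

The set $WE$ is closed, since its complement is the union of the open sets $\{x:f(z)<f(x)\}$, $z\in\operatorname{dom}f$.

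DEFINITION 1.2. A function is *0-coercive* if it tends to $+\infty$ as $\|x\|\to\infty$.

An l.s.c. proper convex function with one nonempty bounded sublevel set is 0-coercive [15, Corollary 8.7.1].

DEFINITION 1.3. Let $A$ be a standard Borel space. Problems $f_a$, $a\in A$, form a *Borel family* if $(a,x)\mapsto f_a(x)$ is Borel. A map $a\mapsto C_a$ with closed values in $R^n$ is *Borel* if $\{a:C_a\cap U\neq\emptyset\}$ is Borel for every open $U$.

Such a map has a Borel graph, and $\{a:C_a\text{ is bounded}\}$ is Borel. Let $\mathcal K$ be the space of nonempty compact subsets of $R^n$ with the Hausdorff metric $d_H$. For maps into $\mathcal K$, the definition agrees with ordinary Borel measurability.

A *tree* is a nonempty set of finite sequences of natural numbers that is closed under taking initial segments. A *branch* is an infinite sequence whose initial segments all lie in the tree. With the product topology, the trees form a compact metrizable space $\mathcal T$. We use three classical facts.

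(D1) If $B\subset A\times R^n$ is Borel and every section $B_a$ is σ-compact, then the projection of $B$ to $A$ is Borel (Arsenin–Kunugui; [13, Theorem 18.18]).

(D2) The set of trees without a branch is complete coanalytic. In particular, it is neither Borel nor analytic [13, Theorem 27.1].

(D3) No Borel subset of $\mathcal T$ contains all trees with exactly one branch and no tree without a branch.

We recall the proof of (D3). Every Borel set $C\subset N^N$ is a continuous injective image of a closed subset of $N^N$ [13, Theorem 13.7]. The graph of this map is the set of branches of a tree on $N\times N$. Its sections give a continuous map $\alpha\mapsto T_\alpha$ such that $T_\alpha$ has exactly one branch if $\alpha\in C$ and none otherwise. A separating Borel set would therefore have every Borel set as a continuous preimage. This is impossible, because the Borel hierarchy does not collapse [13, Theorem 22.4].

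## 2. CHARACTERIZATION OF THE EFFICIENT SET FOR PROBLEMS WITH A SET CONSTRAINT

For $k\ge1$, put
$$f^k=f+\frac1k\Big(\sum_j f_j\Big)e,\qquad P_k=WE(f^k),\qquad P=\bigcup_kP_k .$$
If $z$ dominates $x$, then $f^k(z)<f^k(x)$, so $P\subset E$. The closed sets $P_k$ increase with $k$, because $f^{k+1}(z)<f^{k+1}(x)$ implies $\sum_jf_j(z)<\sum_jf_j(x)$ and hence $f^k(z)<f^k(x)$. The set $P$ is the usual set of properly efficient solutions [10]. We also put
$$E^+=\{x\in E:F(x)\ne\{x\}\}.$$

LEMMA 2.1. *Let $f$ be convex. If $E$ is nonempty and bounded, then $\max_if_i$ is 0-coercive. If $\max_if_i$ is 0-coercive, then $F(x)$ is compact and meets $E$ for every $x\in\operatorname{dom}f$.*

*Proof.* For $x\in E$, the set $F(x)\subset E$ is a nonempty sublevel set of $\max_i(f_i-f_i(x))$. This proves the first assertion. For the second, a minimizer of $\sum_if_i$ on the compact set $F(x)$ is efficient. ∎

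The next lemma is a form of the density theorem of [1], proved with the augmented Tchebycheff function of [16].

LEMMA 2.2. *Let $f$ be convex. If $x\in E$ and $F(x)$ is bounded, then $F(x)$ meets $\operatorname{cl}P$.*

*Proof.* Let $N$ be the closed $\delta$-neighborhood of $F(x)$, and let
$$m_k(z)=\max_i\big(f_i(z)-f_i(x)\big)+\frac1k\sum_j\big(f_j(z)-f_j(x)\big).$$
On the boundary of $N$, the first term has a positive lower bound and the sum is bounded below. Hence $m_k>0=m_k(x)$ there for large $k$. A minimizer of $m_k$ on $N$ is then interior to $N$, and it is a global minimizer by convexity. Since $m_k=\max_i(f^k_i-f^k_i(x))$, this point lies in $P_k$. As $\delta>0$ is arbitrary and $F(x)$ is compact, the assertion follows. ∎

THEOREM 2.1. *Let $f$ be convex and continuous. Then $E$ is nonempty and compact if and only if $\max_if_i$ is 0-coercive and $\operatorname{cl}P$ is a bounded subset of $E$. In that case,*
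$$E=\{x:f(x)\leqq f(z)\text{ for some }z\in\operatorname{cl}P\}.\tag{1}$$

*Proof.* Necessity follows from Lemma 2.1 and $P\subset E$. Conversely, assume the two conditions. Then $E\neq\emptyset$ by Lemma 2.1. The right side of (1) lies in $E$ because $\operatorname{cl}P\subset E$. It contains $E$ by Lemma 2.2, since $f$ is constant on $F(x)$ for $x\in E$. It is compact because $f(\operatorname{cl}P)$ is compact and $\max_if_i$ is 0-coercive. ∎

We now drop continuity. The following lemma accounts for the threshold.

LEMMA 2.3. *Let $f$ be convex and $\min\{n,l\}\le2$. Put $Q=E$ if $l\le2$, and $Q=P\cup E^+$ otherwise. Then $Q$ is a σ-compact dense subset of $E$, and $\operatorname{dom}f\setminus E$ is σ-compact.*

*Proof.* Suppose first that $l\le2$. Repeating an objective if necessary, take $l=2$. Let $L_1$ be the set of minimizers of $f_2$ on $S_1$, and define $L_2$ symmetrically. These sets are closed, possibly empty.

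Let $x\in WE$ be dominated by $z$, say with $f_1(z)=f_1(x)$ and $f_2(z)<f_2(x)$. If some $z'$ had $f_1(z')<f_1(x)$, points of $(z,z')$ near $z$ would improve both objectives strictly. Hence $x\in S_1\setminus L_1$. Every point of $S_i\setminus L_i$ is dominated, so
$$E=WE\setminus\big((S_1\setminus L_1)\cup(S_2\setminus L_2)\big).\tag{2}$$
Thus $E$ and its complement are σ-compact. So is $\operatorname{dom}f$, which proves this case.

Now let $n\le2$. Embedding $R$ in $R^2$ if necessary, take $n=2$, and put $C=\operatorname{dom}f$. The boundary of a planar convex set contains at most countably many maximal segments. Hence there are countably many relatively open convex subsets of $C$ such that every open segment in $C$ lies in one of them. On each of these, $f$ is continuous.

For distinct $x,z\in C$, write $m=(x+z)/2$ and $m'=(x+m)/2$. It follows that the set of such pairs $(x,z)$ is a countable union of compact sets $Z_\nu$, on each of which $f(m)$ and $f(m')$ are continuous.

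We claim that $x\in C$ is dominated if and only if $m$ dominates $m'$ for some $z\in C\setminus\{x\}$. If $m$ dominates $m'$, convexity gives $f(x)\geqq2f(m')-f(m)\geqq f(m')$, so $m$ dominates $x$. Conversely, let $z_0$ dominate $x$. Along the segment from $x$ to $z_0$, each $f_i$ is continuous, and is either constant or initially strictly decreasing. At least one is of the second kind. Any $z$ on this segment close enough to $x$ therefore works. The pairs in $Z_\nu$ for which $m$ dominates $m'$ form a σ-compact set, so $C\setminus E$ is σ-compact.

Let $B$ be the set of $x\in C$ such that $f$ is constant on some nondegenerate segment $[x,z]$. Constancy is equivalent to $f(x)\leqq f(m)$ and $f(z)\leqq f(m)$, which is a closed condition on $Z_\nu$. Thus $B$ is σ-compact, and $E^+=B\cap E$.

For a proper subset $I$ of $\{1,\dots,l\}$, let $S_I=\bigcap_{i\in I}S_i$, with $S_\emptyset=R^2$, and put
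$$N_I=\{x\in S_I:\text{some }z\in S_I\text{ has }f_j(z)<f_j(x)\text{ for all }j\notin I\}.$$
This set is relatively open in the closed set $S_I$, so its complement is σ-compact. No point of $N_I$ is efficient.

Conversely, let $x\in B$ be dominated. A convex function that is constant on a segment is minimal there along the whole line. So a dominating point lies off that line, and $F(x)$ has nonempty interior. Let $I$ consist of the indices $i$ for which $f_i$ is constant on $F(x)$; this is a proper subset. Each such $f_i$ has a local, hence global, minimum in the interior of $F(x)$. Thus $F(x)\subset S_I$. For each $j\notin I$, choose $z_j\in F(x)$ with $f_j(z_j)<f_j(x)$. Their average shows that $x\in N_I$.

Therefore $E^+=B\setminus\bigcup_IN_I$ is σ-compact, and so is $Q$. Finally, Lemma 2.2 gives $E\setminus E^+\subset\operatorname{cl}P$, so $Q$ is dense in $E$. ∎

LEMMA 2.4. *For every Borel family, convex or not, the following hold.*

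(i) *The maps $E$, $WE$, $P$ and $E^+$ have Borel graphs.*

(ii) *If $a\mapsto Q_a$ has a Borel graph and σ-compact values, then $a\mapsto\operatorname{cl}Q_a$ is Borel. In particular, $WE$ and $\operatorname{cl}P$ are Borel maps.*

(iii) *The set of $a$ for which $\max_if_{a,i}$ is 0-coercive is Borel.*

*Proof.* For $x\in\operatorname{dom}f_a$, consider the three conditions "$z$ dominates $x$", "$f_a(z)<f_a(x)$", and "$z\ne x$ and $f_a(z)\leqq f_a(x)$". Each is Borel in $(a,x,z)$. By lower semicontinuity, each defines a σ-compact set of points $z$. Applying (D1) to $f_a$ and $f_a^k$ gives (i).

For (ii), apply (D1) to the sets $Q_a\cap U$. For (iii), coercivity means that for every integer $k$ there is an integer $r$ such that the closed set $\{x:\|x\|\ge r,\ \max_if_{a,i}(x)\le k\}$ is empty. Again (D1) applies. ∎

We turn to three variables. Choose open intervals $I_\sigma$, indexed by the nonempty finite sequences $\sigma$, as follows. Put $I_{(j)}=(2^{-2j-2},2^{-2j-1})$ for $j\ge0$. Given $I_\sigma$, choose disjoint nonempty open intervals $I_{\sigma j}$, $j\ge0$, with closures in $I_\sigma$ and at most half its length. For $T\in\mathcal T$, put
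$$K_T(s)=\#\{\sigma\in T:\sigma\neq\emptyset,\ s\in I_\sigma\},\qquad G_T=\{s:K_T(s)=\infty\}.$$
The sequences $\sigma$ with $s\in I_\sigma$ form a chain, and those in $T$ are its first $K_T(s)$ members. The points of $G_T$ correspond bijectively to the branches of $T$.

LEMMA 2.5. *There are $C^\infty$ convex functions $\varphi_T(s,r,w)=s^2+h_T(s,r,w)$ on $R^3$, jointly continuous in $(T,s,r,w)$, with the following properties on $[0,1]^3$.*

(a) *$h_T\ge0$, and $h_T=0$ if and only if $r\le(1-w)/(K_T(s)+2)$, where $1/\infty=0$.*

(b) *$h_T$ is nondecreasing in $r$ and $w$, and both partial derivatives are positive wherever $h_T>0$.*

(c) *$h_T(s,1,w)\ge2$.*

(d) *The value and all derivatives of $h_T$ at $(s,r,w)$ depend on $T$ only through $K_T(s)$.*

*Proof.* Let $\psi$ be the $C^\infty$ function with $\psi(u)=0$ for $u\le0$ and $\psi''(u)=e^{-1/u}/16$ for $u>0$. Since $\psi'$ and $\psi''$ are nondecreasing, we have $\psi\le4\psi'$ and $\psi'\le4\psi''$ for $u\le4$. Hence
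$$0\le\psi\le1,\qquad(\psi')^2\le\psi''\qquad(u\le4).\tag{3}$$

Enumerate the nonempty sequences as $\sigma_1,\sigma_2,\dots$. Choose $C^\infty$ functions $\beta_\sigma$, positive on $I_\sigma$ and zero elsewhere, with $\|\beta_{\sigma_m}\|_{C^{m+1}}\le4^{-m}$. Writing $|\sigma|$ for the length of $\sigma$, define
$$h_T=\frac{2}{\psi(1/2)}\,\psi\Big(r-\frac{1-w}2\Big)+\sum_{\emptyset\ne\sigma\in T}\beta_\sigma(s)^2\,\psi\Big(r-\frac{1-w}{|\sigma|+2}\Big).$$
The series and all its derivatives converge uniformly on bounded sets, uniformly in $T$. This gives smoothness and joint continuity. Properties (a)–(c) follow by inspecting the terms. Property (d) holds because the terms with $s\notin I_\sigma$ vanish at $(s,r,w)$ together with all their derivatives.

On the ball $\|x\|<3$, each argument $u$ of $\psi$ is affine in $(r,w)$ and at most $4$. The second derivative of $\beta(s)^2\psi(u)$ in a direction $(\dot s,\dot u)$ is
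$$2(\beta'^2+\beta\beta'')\psi\,\dot s^2+4\beta\beta'\psi'\,\dot s\dot u+\beta^2\psi''\dot u^2.$$
By (3), this is at least
$$(2\beta'\dot s+\beta\psi'\dot u)^2-(4\beta'^2+2|\beta\beta''|)\dot s^2 .$$
The negative contributions total at most $6\sum_m16^{-m}\dot s^2\le2\dot s^2$. Thus $s^2+h_T$ is convex on this ball.

It remains to modify the function outside the cube. Take a smooth cutoff $\chi$ equal to $1$ for $\|x\|\le2$ and supported in $\|x\|<3$, and set
$$\varphi_T=\chi\cdot(s^2+h_T)+M\psi(\|x\|^2-3).$$
The last term is convex, vanishes to infinite order on the cube, and has Hessian at least $2M\psi'(1)$ times the identity for $\|x\|\ge2$. For large $M$, independent of $T$, the function $\varphi_T$ is convex on $R^3$. Renaming $\varphi_T-s^2$ as $h_T$ changes nothing on the cube. ∎

Let $D=\{v=(s,y):0\le s\le1,\ s^2\le y\le1\}$. On $D\times[0,1]$, define
$$\rho_T(v,w)=\max\{r\in[0,1]:\varphi_T(s,r,w)\le y\}.$$
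The value $r=0$ is admissible by (a). The function $\rho_T$ is concave because $\varphi_T$ is convex. It is upper semicontinuous jointly in $(T,v,w)$ by compactness. With $p_1=(0,-1)$ and $p_2=(5,-1)$, put
$$\hat f_T(v,w)=\big(\|v-p_1\|^2,\ \|v-p_2\|^2,\ \|v\|^2-\rho_T(v,w)\big)\tag{4}$$
on $D\times[0,1]$, and $\hat f_T=+\infty$ elsewhere. This is a Borel family of convex problems with $n=l=3$.

LEMMA 2.6. *There is a nonempty compact set $E_0\subset D$, depending on $T$, such that*
$$E(\hat f_T)=(E_0\times\{0\})\cup\big(\{(s,s^2):s\in G_T\}\times[0,1]\big).$$
*In particular, $E(\hat f_T)$ is compact if and only if $G_T$ is compact.*

*Proof.* If $y>s^2$, then (a) and (c) give $\rho_T<1$ and $h_T(s,\rho_T,w)=y-s^2>0$. By (b), $\rho_T$ is strictly decreasing in $w$. If $y=s^2$, then $\rho_T=(1-w)/(K_T(s)+2)$. Hence $(v,0)$ dominates $(v,w)$ for every $w>0$, unless $v=(s,s^2)$ with $s\in G_T$. In that case, $\hat f_T(v,w)$ does not depend on $w$.

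A point $v=(s,s^2)$ of $D$ is the unique nearest point of $D$ to
$$q=v+(1+s^2)(2s,-1)=(3s+2s^3,-1).$$
Since $q\in[p_1,p_2]$, the function $\|\cdot-q\|^2$ is, up to a constant, a convex combination of the first two objectives. Therefore a point dominating $(v,w)$ must have the same $v$. It follows that $(s,s^2,w)$ is efficient for all $s\in G_T$ and $w\in[0,1]$.

Finally, $\rho_T$ is nonincreasing in $w$, so $(v,0)$ is efficient exactly when $v$ is efficient for $\hat f_T(\cdot,0)$. The three components of this map are strictly convex. If $v'$ dominates $v$, their midpoint is therefore strictly better than $v$ in every objective. So the efficient set $E_0$ of this map equals its weakly efficient set, which is nonempty and compact. ∎

THEOREM 2.2. *For a Borel family of convex problems with $n$ variables and $l$ objectives, let*
$$A_c=\{a:E(f_a)\text{ is nonempty and compact}\}.$$

(i) *If $\min\{n,l\}\le2$, or if every $f_a$ is continuous, then $A_c$ is Borel.*

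(ii) *If $\min\{n,l\}\ge3$, there is a family for which $A_c$ is complete coanalytic, hence neither Borel nor analytic. Its members have a common compact domain and are uniformly bounded on it.*

*Proof.* (i) Put $C_a=\operatorname{cl}E(f_a)$ if $\min\{n,l\}\le2$, and $C_a=\operatorname{cl}P(f_a)$ in the continuous case. This map is Borel by Lemmas 2.3 and 2.4, and $C_a\subset WE(f_a)\subset\operatorname{dom}f_a$.

In both cases, $\operatorname{dom}f_a\setminus E(f_a)$ is σ-compact. In the first case, this is Lemma 2.3. In the second, the set is the projection of the locally closed set of pairs $(x,z)$ in the domain with $z$ dominating $x$. By (D1), the set $\{a:C_a\subset E(f_a)\}$ is Borel.

By Lemma 2.1 and Theorem 2.1, $a\in A_c$ exactly when $\max_if_{a,i}$ is 0-coercive and $C_a$ is a bounded subset of $E(f_a)$. Hence $A_c$ is Borel.

(ii) For a tree $T$, let $T^*$ consist of the empty sequence and all concatenations $(j)\sigma$ with $j\ge0$ and $\sigma\in T$. The map $T\mapsto T^*$ is continuous. If $T$ has no branch, then $G_{T^*}=\emptyset$. Otherwise $G_{T^*}$ meets every $I_{(j)}$, and so accumulates at $0\notin G_{T^*}$.

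By Lemma 2.6, for the family $\hat f_{T^*}$ the set $A_c$ is the set of trees without a branch. Now apply (D2). For larger $n$ and $l$, add unused variables in $[0,1]$ and repeat an objective. ∎

*Remark* 2.1. Consider countably many auxiliary problems that depend on the data in a Borel way. By Lemma 2.4, coercivity of their objectives is a Borel condition, as are nonemptiness and boundedness of their optimal or weakly efficient sets. The criteria of [5, 11] are of this kind. By (ii), no countable logical combination of such conditions characterizes $A_c$ in general.

Since $A_c$ need not be analytic, the theorem also excludes criteria of the form "there exist multipliers, constants, a sequence or a continuous gauge function satisfying a Borel condition". It does not exclude conditions that, like the definition itself, quantify universally over an uncountable set.

## 3. CHARACTERIZATION OF THE EFFICIENT SET FOR INEQUALITY CONSTRAINED PROBLEMS

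A criterion in the style of [11, Theorem 3.1] survives in two classes. Consider the problem (CVP)
$$\min f(x)\quad\text{s.t. } x\in X,\quad g_j(x)\le0,\ j=1,\dots,m,$$
where $X$ is closed and convex, the $f_i$ and $g_j$ are proper, l.s.c. and convex, and some feasible point lies in $\operatorname{dom}f$. In this section, $E$, $WE$, $S_i$ and $F(x)$ refer to the restriction of $f$ to the feasible set. The candidate condition is

(H) every $S_i$ is nonempty, and $\max\{f_1,\dots,f_l,g_1,\dots,g_m\}$ is 0-coercive on $X$.

The next two lemmas use known arguments from parametric optimization [2, 3].

LEMMA 3.1. *If $X=R^n$ and all $f_i$ and $g_j$ are real-analytic and convex on $R^n$, then $E$ is closed.*

*Proof.* Suppose that $x_k\in E$, $x_k\to x$, and a feasible $z$ dominates $x$. Put $d=(z-x)/2$. Let $q$ be one of the functions $f_i-f_i(x)$ or $g_j$. Either $q(x+d)<0$, or $q$ vanishes on $[x,z]$. In the second case, $q$ vanishes on the whole line, and is therefore invariant under translation by $d$ [15, Corollary 8.6.1]. The first case occurs for at least one objective. Hence $x_k+d$ is feasible and dominates $x_k$ for large $k$, a contradiction. ∎

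LEMMA 3.2. *Let $q_1,\dots,q_N$ be convex polynomials, and let $b^k$ be a bounded sequence for which the sets $M_k=\{x:q(x)\leqq b^k\}$ are nonempty. Then $\operatorname{dist}(0,M_k)$ is bounded.*

*Proof.* We use induction on $N$, the case $N=0$ being trivial. If the assertion fails, pass to a subsequence whose minimum-norm points $x_k\in M_k$ satisfy $\|x_k\|\to\infty$ and $x_k/\|x_k\|\to d$. Then $d$ is a recession direction of every $q_j$. A nonincreasing convex polynomial of one variable is affine, so
$$q_j(x+td)=q_j(x)-\gamma_jt,\qquad\gamma_j\ge0,$$
where $-\gamma_j$ is the value of the recession function of $q_j$ at $d$.

If all $\gamma_j$ vanish, then $x_k-d\in M_k$ has smaller norm than $x_k$ for large $k$. Otherwise, induction gives a bounded sequence $z_k$ satisfying the inequalities with $\gamma_j=0$, and $z_k+td\in M_k$ for one sufficiently large $t$. Both cases are contradictory. ∎

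THEOREM 3.1. *If the efficient set of* (CVP) *is nonempty and compact, then* (H) *holds. The converse is true in each of the following cases:*

(i) $l\le2$;

(ii) *$X=R^n$, and all $f_i$ and $g_j$ are convex polynomials.*

*Proof.* "Necessity." For $x\in E$, the bounded set $F(x)$ is the zero sublevel set in $X$ of the maximum of the functions $f_i-f_i(x)$ and $g_j$. This gives coercivity. By Lemma 2.1, a minimizer of $f_i$ on the compact set $E$ minimizes $f_i$ on the feasible set.

"Sufficiency." Under (H), $\max_if_i$ is 0-coercive on the feasible set, so $E\ne\emptyset$.

In case (i), take $l=2$. Lemma 2.1 provides efficient points $a\in S_1$ and $b\in S_2$. Then $a\in L_1$ and $b\in L_2$. Every efficient $x$ satisfies $f_2(x)\le f_2(a)$ and $f_1(x)\le f_1(b)$, since otherwise $a$ or $b$ would dominate it. Together with (2), this gives
$$E=WE\cap\{x:f_1(x)\le f_1(b),\ f_2(x)\le f_2(a)\},$$
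which is compact.

In case (ii), $E$ is closed by Lemma 3.1. Suppose that $x_k\in E$ and $\|x_k\|\to\infty$. Each $f_i$ is bounded below on the feasible set. Passing to a subsequence, we may assume that $f_i(x_k)$ is bounded for $i\in I$ and tends to $+\infty$ for $i\notin I$. By coercivity, some index lies outside $I$. Lemma 3.2 gives a bounded feasible sequence $z_k$ with $f_i(z_k)\le f_i(x_k)$ for $i\in I$. Then $z_k$ dominates $x_k$ for large $k$, a contradiction. ∎

*Remark* 3.1. For unconstrained least-squares objectives, the boundedness in (ii) is the known boundedness of weighted least-squares solutions [17]. Condition (H) is not sufficient in general, since every problem (4) satisfies it.

## 4. APPLICATION I: SEQUENCES OF AUXILIARY PROBLEMS

For continuous problems, a compact efficient set can be recovered from weakly efficient sets by two limits.

THEOREM 4.1. *Let $f$ be convex and continuous, with $E$ nonempty and compact. Then every component of $f^k$ is 0-coercive, and the sets*
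$$Y_{j,k}=\{x:f(x)\leqq f(z)+e/j\text{ for some }z\in P_k\}$$
*satisfy $E=\lim_{j\to\infty}\lim_{k\to\infty}Y_{j,k}$ in $\mathcal K$.*

*Proof.* By Lemma 2.1, each $f_i$ is bounded below and $\max_if_i$ is 0-coercive. Hence each $f_i^k$ is 0-coercive, and $P_k$ is nonempty and compact by [11, Theorem 2.1].

Define $Z_j$ like $Y_{j,k}$, with $\operatorname{cl}P$ in place of $P_k$. The compact sets $Y_{j,k}$ increase with $k$ inside the compact set $Z_j$. They therefore converge to the closure $Y_j$ of their union. By (1) and continuity, $E\subset Y_j\subset Z_j$, and the sets $Z_j$ decrease to $E$. Thus $Y_j\to E$. ∎

We now ask whether a better method could dispense with compactness or continuity. The nonlinear Lagrangian problems and regularized problems of [11, Sections 4 and 5] form Borel families when the data do. So do weighted-sum and $\varepsilon$-constraint problems, even if their parameters are chosen as Borel functions of the data. By Lemma 2.4, their optimal or weakly efficient sets are Borel maps. Finite unions and pointwise limits of Borel maps into $\mathcal K$ are again Borel. It therefore suffices to decide whether $\operatorname{cl}E$ is a Borel map.

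Consider the problems
$$f_T(s,r,w)=\big(\varphi_T(s,r,w),\,-s,\,-r\big),\qquad(s,r,w)\in[0,1]^3.\tag{5}$$

LEMMA 4.1. $E(f_T)\cap\{w>0\}=G_T\times\{0\}\times(0,1]$.

*Proof.* Let $x=(s,r,w)$ with $w>0$. If $h_T(x)>0$, a small decrease of $w$ gives a dominating point by Lemma 2.5(b). If $h_T(x)=0$ and $K=K_T(s)$ is finite, then $r<1/(K+2)$, and $(s,1/(K+2),0)$ dominates $x$.

The remaining points are exactly those with $s\in G_T$ and $r=0$. Suppose that $f_T(s',r',w')\leqq f_T(s,0,w)$ for such a point. Then $s'\ge s$ and $s'^2+h_T(s',r',w')\le s^2$. Hence $s'=s$ and $h_T(s,r',w')=0$, which forces $r'=0$. The two values are equal, so the point is efficient. ∎

THEOREM 4.2. (i) *If $\min\{n,l\}\le2$, then $a\mapsto\operatorname{cl}E(f_a)$ is Borel for every Borel family of convex problems.*

(ii) *For the $C^\infty$ convex problems* (5), *every Borel map $\Gamma:\mathcal T\to\mathcal K$ satisfies*
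$$d_H\big(\Gamma(T),\operatorname{cl}E(f_T)\big)\ge\tfrac12\quad\text{for some }T.$$

(iii) *For the l.s.c. convex problems* (4), *let $\mathcal T_c$ be the subspace of trees for which $E(\hat f_T)$ is compact. Every Borel map $\Gamma:\mathcal T_c\to\mathcal K$ satisfies $d_H(\Gamma(T),E(\hat f_T))\ge\frac12$ for some $T\in\mathcal T_c$.*

*Examples as in* (ii) *and* (iii) *exist whenever $\min\{n,l\}\ge3$.*

*Proof.* Assertion (i) follows from Lemmas 2.3 and 2.4.

For $C\in\mathcal K$, let $W(C)$ be the maximum of the coordinate $w$ on $C$. The function $W$ is 1-Lipschitz. By Lemma 4.1, $W(\operatorname{cl}E(f_T))$ equals $1$ if $T$ has a branch and $0$ otherwise. If (ii) failed, the Borel set $\{T:W(\Gamma(T))>1/2\}$ would be the set of trees with a branch. This contradicts (D2).

By Lemma 2.6, all trees with at most one branch belong to $\mathcal T_c$, and $W(E(\hat f_T))$ again indicates whether a branch exists. The set $\{T\in\mathcal T_c:W(\Gamma(T))>1/2\}$ is the trace of a Borel subset of $\mathcal T$. If (iii) failed, that subset would contradict (D3).

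Larger $n$ and $l$ are handled as in Theorem 2.2. ∎

*Remark* 4.1. The obstruction in (ii) concerns solutions rather than values. For a continuous convex problem on a compact set, Lemma 2.2 gives $f(P_k)\to\operatorname{cl}f(E)$. If one objective is also strictly convex, then $E^+=\emptyset$ and $P_k\to\operatorname{cl}E$. Moreover, the objectives in (ii) cannot be made real-analytic and convex on $R^n$, by Lemma 3.1 and Theorem 4.1.

## 5. APPLICATION II: ALGORITHMS WITH FINITE INFORMATION

We finally remove the assumption that the method is Borel, using the model of [4, 9]. Let $X=[0,1]^n$, and let $\mathcal C$ be the space of continuous maps $X\to R^l$ with convex components, under the uniform norm. The *information* about $f$ at $x\in X$ is the exact value $f(x)$. For classes of $C^\infty$ problems, it may also include the exact values of all derivatives at $x$.

DEFINITION 5.1. Let $\mathcal C'\subset\mathcal C$. A map $\Gamma:\mathcal C'\to\mathcal K$ is a *general algorithm* if each $f\in\mathcal C'$ is assigned a finite set $\Lambda(f)\subset X$ with the following property: whenever $f'\in\mathcal C'$ has the same information as $f$ on $\Lambda(f)$, we have $\Lambda(f')=\Lambda(f)$ and $\Gamma(f')=\Gamma(f)$. The *limit schemes* form the smallest class of maps that contains the general algorithms and is closed under pointwise limits of sequences.

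Every terminating deterministic procedure that chooses its evaluation points adaptively is a general algorithm. The processing of the answers is unrestricted and need not be measurable.

LEMMA 5.1. *If $\Gamma$ is a limit scheme on a class containing the problems* (5), *then $T\mapsto\Gamma(f_T)$ is Borel. This holds even when the information includes all derivatives.*

*Proof.* It suffices to consider a general algorithm. Let $\Sigma_T$ be the finite set of first coordinates of the points of $\Lambda(f_T)$, and put
$$C_T=\{T':K_{T'}(s)=K_T(s)\text{ for all }s\in\Sigma_T\}.$$
This set is Borel. By Lemma 2.5(d), both $\Lambda$ and $\Gamma$ are constant on it. Hence $C_{T'}=C_T$ for $T'\in C_T$, and these sets partition $\mathcal T$. We show that the partition is countable.

For each $s\in\Sigma_T$ with $K_T(s)<\infty$, list the sequences $\sigma$ with $s\in I_\sigma$ and $|\sigma|\le K_T(s)+1$. The *record* of $T$ is the finite set of all listed sequences, together with the specification of which of them lie in $T$. There are only countably many possible records.

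Suppose that $T$ and $T'$ have the same record. The tree $T\cup T'$ agrees with both on the listed sequences. It therefore preserves the finite values of $K_T$ on $\Sigma_T$ and of $K_{T'}$ on $\Sigma_{T'}$. Being larger than both trees, it also preserves the infinite values. Thus $T\cup T'\in C_T\cap C_{T'}$, and $C_T=C_{T'}$.

So $\Gamma(f_T)$ is constant on each member of a countable Borel partition, and is Borel. ∎

LEMMA 5.2. *Every Borel map from a subspace $\mathcal C'\subset\mathcal C$ to the nonempty compact subsets of $X$ is a limit scheme using function values only.*

*Proof.* Evaluations at a dense sequence of points of $X$ generate the Borel σ-algebra of $\mathcal C'$. Let $\mathcal A$ be the algebra of sets defined by Borel conditions on finitely many of these evaluations.

For $\Phi:\{0,1\}^N\to\mathcal K$, the map $\Phi(1_{B_1},\dots,1_{B_N})$ is a general algorithm when all $B_i\in\mathcal A$. By the monotone class theorem, applied to one $B_i$ at a time, it is a limit scheme for arbitrary Borel sets $B_i$. Every Borel map into a compact metric space is a pointwise limit of such finite-valued maps. ∎

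THEOREM 5.1. (i) *The map $f\mapsto\operatorname{cl}E(f)$ is a limit scheme on $\mathcal C$ if and only if $\min\{n,l\}\le2$.*

(ii) *Let $\min\{n,l\}\ge3$, and restrict to objectives that are $C^\infty$ and convex on $R^n$. Every limit scheme on this class has Hausdorff error at least $1/2$ on some problem, even if it may evaluate all derivatives exactly.*

(iii) *For all $n$ and $l$, the map $f\mapsto E(f)$ is a limit scheme on the subclass of $\mathcal C$ where $E(f)$ is compact.*

*Proof.* Assertion (ii) follows from Lemma 5.1 and Theorem 4.2(ii); unused variables and repeated objectives affect neither proof. It also gives necessity in (i).

The members of $\mathcal C$ form a Borel family indexed by the Polish space $\mathcal C$. Sufficiency in (i) therefore follows from Theorem 4.2(i) and Lemma 5.2.

The subclass in (iii) is Borel by Theorem 2.2(i). On it, $E$ has a Borel graph and compact values, so it is a Borel map by Lemma 2.4. Lemma 5.2 applies again. ∎

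*Remark* 5.1. In the terminology of [4, 9], assertion (ii) says that computing the closure of the efficient set of a smooth convex problem has infinite solvability complexity index. Assertion (i) establishes the existence of a limit scheme in low dimensions; we have not determined the least number of limits it needs.

## 6. CONCLUSIONS

For l.s.c. convex problems, the Huang–Yang characterization and approximation results have Borel counterparts for the efficient set exactly when there are at most two variables or at most two objectives. Beyond that threshold, continuity restores a characterization of compactness, and continuity together with compactness restores approximability. Neither hypothesis alone suffices for approximation: it fails for $C^\infty$ convex problems on a cube, and it fails for l.s.c. convex problems whose efficient sets are known to be compact. For two objectives and for convex polynomial programs, nonemptiness and compactness reduce to attainment of the individual minima and 0-coercivity of a single function.

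## REFERENCES

1. K. J. Arrow, E. W. Barankin, and D. Blackwell, Admissible points of convex sets, in "Contributions to the Theory of Games," Vol. II, pp. 87–91, Princeton Univ. Press, Princeton, NJ, 1953.
2. B. Bank, J. Guddat, D. Klatte, B. Kummer, and K. Tammer, "Non-Linear Parametric Optimization," Birkhäuser, Basel, 1983.
3. E. G. Belousov and D. Klatte, A Frank–Wolfe type theorem for convex polynomial programs, *Comput. Optim. Appl.* **22** (2002), 37–48.
4. J. Ben-Artzi, M. J. Colbrook, A. C. Hansen, O. Nevanlinna, and M. Seidel, Computing spectra: On the solvability complexity index hierarchy and towers of algorithms, arXiv:1508.03280.
5. S. Deng, Characterizations of the nonemptiness and compactness of solution sets in convex vector optimization, *J. Optim. Theory Appl.* **96** (1998), 123–131.
6. S. Deng, Boundedness and nonemptiness of the efficient solution sets in multiobjective optimization, *J. Optim. Theory Appl.* **144** (2010), 29–42.
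7. R. Durier, Weighting factor results in vector optimization, *J. Optim. Theory Appl.* **58** (1988), 411–430.
8. F. Flores-Bazán and C. Vera, Characterization of the nonemptiness and compactness of solution sets in convex and nonconvex vector optimization, *J. Optim. Theory Appl.* **130** (2006), 185–207.
9. A. C. Hansen, On the solvability complexity index, the $n$-pseudospectrum and approximations of spectra of operators, *J. Amer. Math. Soc.* **24** (2011), 81–124.
10. M. I. Henig, Proper efficiency with respect to cones, *J. Optim. Theory Appl.* **36** (1982), 387–407.
11. X. X. Huang and X. Q. Yang, Characterizations of nonemptiness and compactness of the set of weakly efficient solutions for convex vector optimization and applications, *J. Math. Anal. Appl.* **264** (2001), 270–287.
12. X. X. Huang, X. Q. Yang, and K. L. Teo, Characterizing nonemptiness and compactness of the solution set of a convex vector optimization problem with cone constraints and applications, *J. Optim. Theory Appl.* **123** (2004), 391–407.
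13. A. S. Kechris, "Classical Descriptive Set Theory," Springer-Verlag, New York, 1995.
14. J. H. Lee, N. Sisarat, and L. Jiao, Multi-objective convex polynomial optimization and semidefinite programming relaxations, arXiv:1903.10137.
15. R. T. Rockafellar, "Convex Analysis," Princeton Univ. Press, Princeton, NJ, 1970.
16. R. E. Steuer and E.-U. Choo, An interactive weighted Tchebycheff procedure for multiple objective programming, *Math. Programming* **26** (1983), 326–344.
17. G. W. Stewart, On scaled projections and pseudoinverses, *Linear Algebra Appl.* **112** (1989), 189–193.
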